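\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\begin{document}

\title{A short proof of the minimax rates for two-state hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abraham, Gassiat and Naulet determined the minimax rates for estimating a two-state hidden Markov model with finitely many outputs when the observations are close to independent. We give a short, self-contained proof of their theorem. For the upper bounds no moment equations are solved: the estimation errors are read off from the expectations of three explicit functions of three consecutive observations. The argument is global, so the bounds hold at every confidence level. Both lower bounds come from one pair of binary models. We also make precise the sense in which the labels of the states can be recovered.
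\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

A mixture of two unknown distributions on a finite alphabet cannot be recovered from independent draws. It can be recovered if the labels of the draws form a Markov chain with some dependence, that is, if the data follow a nondegenerate hidden Markov model (HMM). Estimation must therefore deteriorate as the observations approach independence, which happens when a state is rare, when the chain has little memory, or when the two distributions are close.

Abraham, Gassiat and Naulet \cite[Theorem~1]{AGN23} found the cost of these three effects, with nonasymptotic minimax bounds that match up to constants. Their rates are simple expressions, but the derivation is long. Our purpose is to give a proof in which one sees directly where each factor comes from.

\subsection{Contribution}

The upper bounds require control of the parameters by the law of three consecutive observations. In \cite{AGN23} this is done by reparametrising the model, comparing the distance between laws with a five-term distance between parameters (their Proposition~1), and carrying out a local perturbation analysis of explicit inversion formulas (their Proposition~3). We replace these steps by Proposition~\ref{prop:stab}. To compare two parameters, we exhibit a bounded function whose mean is zero under one of them and is a rank-one tensor under the other. The error to be bounded is a factor of this tensor, so it only remains to take norms. No smallness assumption or case distinction is needed.

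For the lower bounds we keep the strategy of \cite{AGN23}: take two parameters with the same lag-one covariance, and bound their relative entropy by the chain rule and a contraction of the prediction filter. Here the saving comes from the choice of hypotheses. One pair of centred binary models serves for both bounds, and for such models the filter recursion follows from a single quadratic identity.

The only outside results used are the Azuma--Hoeffding inequality, Hoeffding's lemma and textbook properties of relative entropy. They are stated where they are applied.

\subsection{Related work}

The closest work besides \cite{AGN23} is its nonparametric sequel \cite{AGN25}. It builds explicit moment estimators from the same reparametrisation and inversion formulas, together with a preliminary estimate of the direction separating the emissions.

The conditional independence of three consecutive observations given the middle state underlies \cite{AMR09,AHK12}, and is also the starting point of \cite{AGN23}. Isolating one component of a mixture with a polynomial that vanishes at the others is an old device, going back to Prony's method. See Lindsay \cite{Lin89} and, for quantitative versions, Wu and Yang \cite{WY20} and Nguyen et al.\ \cite{NLRH26}. Our main test function is a multilinear version of such a polynomial. Eliminating rank-one terms is likewise familiar from uniqueness proofs for tensor decompositions, for which \cite{BCV14} gives a robust theorem with polynomial bounds. Our test function for the second eigenvalue of the chain is a form of the Yule--Walker equation.

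Pham et al.\ \cite{PLRH26} recently proved inverse inequalities with sharp separation exponents for Gaussian HMMs. There the known shape of the emissions identifies the components, whereas here only the dependence does.

\subsection{Organisation of the paper}

Sections~\ref{sec:setting} and~\ref{sec:main} contain the model and the theorem. Section~\ref{sec:compare} states the two inequalities on which the proof rests. The estimator is defined in Section~\ref{sec:upper} and the two hypotheses in Section~\ref{sec:lower}. After some comments in Section~\ref{sec:conclusion}, we give the proofs in Section~\ref{sec:proofs}.

\subsection{Notation}

The Euclidean norm of a vector or tensor is $\norm{\cdot}$, so that $\norm{v\otimes w}=\norm{v}\norm{w}$, and $\norm{\cdot}_1$ is the $\ell^1$ norm. Two probability vectors are at Euclidean distance at most $\sqrt2$. Maximum and minimum are written $\vee$ and $\wedge$, and $\KL$ denotes relative entropy. Primed quantities refer to a second parameter $\theta'$.

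\section{Setting}
\label{sec:setting}

Let $K\ge2$. A parameter $\theta=(p,q,f_0,f_1)$ consists of two numbers $p,q\in(0,1]$ and two probability vectors $f_0,f_1\in\RR^K$. Under $\PP_\theta$, the hidden sequence $(X_t)_{t\ge1}$ is a stationary Markov chain on $\{0,1\}$ with transition matrix and invariant law
\[
Q=\begin{pmatrix}1-p&p\\ q&1-q\end{pmatrix},\qquad
(\pi_0,\pi_1)=\frac{(q,p)}{p+q}.
\]
Given the chain, the variables $Y_t\in\{1,\dots,K\}$ are independent with laws $f_{X_t}$. We observe $Y_{1:n}=(Y_1,\dots,Y_n)$, whose law is denoted $P^{(n)}_\theta$. Put
\[
\lambda=1-p-q,\qquad d=f_1-f_0,\qquad \mu=\pi_0f_0+\pi_1f_1,
\]
and $\FF_t=\sigma(X_s,Y_s:s\le t)$, with $\FF_0$ trivial. The powers of $Q$ are
\begin{equation}\label{eq:Q}
(Q^k)_{ij}=\lambda^k\mathbf{1}\{i=j\}+(1-\lambda^k)\pi_j .
\end{equation}

For $\delta,\epsilon,L\in(0,1)$ and $\zeta>0$, the classes considered in \cite{AGN23} are
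\[
\Theta=\{\theta:\ p,q\ge\delta,\ \abs{\lambda}\ge\epsilon,\ \norm{d}\ge\zeta\},\qquad
\Theta_L=\Theta\cap\{\abs{\lambda}\le1-L\}.
\]
We assume that $\Theta_L$ is non-empty, so that $\zeta\le\sqrt2$. On $\Theta$ we have $\pi_i\ge\delta/2$ and $\pi_0\pi_1\ge\delta/4$.

Errors are measured by
\[
\ell_Q(\theta',\theta)=\abs{p'-p}\vee\abs{q'-q},\qquad
\ell_f(\theta',\theta)=\norm{f_0'-f_0}\vee\norm{f_1'-f_1}.
\]
Switching the labels, that is, replacing $\theta$ by $\theta^{\mathrm{sw}}=(q,p,f_1,f_0)$, leaves the law of the data unchanged. For either loss $\ell$, let $\bar\ell(\theta',\theta)=\ell(\theta',\theta)\wedge\ell(\theta',\theta^{\mathrm{sw}})$. Since switching is an isometric involution, $\bar\ell$ is a pseudometric.

\section{Main results}
\label{sec:main}

Throughout we write
\[
N=n\delta^2\epsilon^4\zeta^6 .
\]

\begin{theorem}\label{thm:main}
There are an estimator $\hat\theta$ and a constant $C=C(K,L)$ with the following property. For every $\theta\in\Theta_L$ and $x\ge1$, with $\PP_\theta$-probability at least $1-e^{-x^2}$, one of the two labellings of $\hat\theta$ satisfies both
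\begin{equation}\label{eq:upper}
\ell_Q(\hat\theta,\theta)\le\frac{Cx(\delta\vee\epsilon\zeta)}{\sqrt N}
\qquad\text{and}\qquad
\ell_f(\hat\theta,\theta)\le\frac{Cx\zeta}{\sqrt N}.
\end{equation}
Conversely, let $\delta\le1/6$, $\epsilon\le1/10$, $\zeta\le1/4$, $L\le1/3$ and $N\ge1$. Then, with $c=1/5000$, every estimator $\check\theta$ satisfies
\begin{equation}\label{eq:lower}
\sup_{\theta\in\Theta_L}\PP_\theta\Big(\bar\ell_Q(\check\theta,\theta)>\frac{c(\delta\vee\epsilon\zeta)}{\sqrt N}\Big)\ge\frac14,
\qquad
\sup_{\theta\in\Theta_L}\PP_\theta\Big(\bar\ell_f(\check\theta,\theta)>\frac{c\zeta}{\sqrt N}\Big)\ge\frac14 .
\end{equation}
\end{theorem}

This is \cite[Theorem~1]{AGN23}, without the restriction $x^2\le N$ and with $c$ independent of $K$. We state it up to label switching, as is done in \cite[Theorem~2]{AGN23} and in \cite{AGN25}. In \cite[Theorem~1]{AGN23} the ambiguity is instead set aside by requiring $f_0-f_1\in H$, where $H$ is a given half-space of $\{v\in\RR^K:\sum_kv(k)=0\}$ with the origin on its boundary. Let $\Theta_L^H$ be the corresponding subset of $\Theta_L$. In general that convention has to be read as shorthand for ``up to label switching'', for the following reason.

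\begin{remark}\label{rem:labels}
Let $K\ge3$. Choose $\theta$ with $(p,q)=(1/4,1/2)$ and with positive $f_0\ne f_1$ whose difference lies on the boundary of $H$. For small fixed $\delta,\epsilon,\zeta,L$, both $\theta$ and $\theta^{\mathrm{sw}}$ are limits of points of $\Theta_L^H$, and they give the data the same law. By continuity, for either loss, every $n$ and every estimator, the supremum over $\Theta_L^H$ of the probability of an error exceeding $\ell(\theta,\theta^{\mathrm{sw}})/4$ is at least $1/2>e^{-1}$. So \eqref{eq:upper} cannot hold on $\Theta_L^H$ with the labels fixed.
\end{remark}

In all other cases the statement with fixed labels is true. We record this for completeness; it plays no part in the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:labels}
The bounds \eqref{eq:lower} hold with $\Theta_L^H$ in place of $\Theta_L$ and $\ell$ in place of $\bar\ell$. If $K=2$, there are a constant $C=C(L)$ and an estimator that satisfies \eqref{eq:upper} without relabelling, with probability at least $1-e^{-x^2}$, for all $\theta\in\Theta_L^H$ and $1\le x^2\le N$.
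\end{corollary}

The rates can be understood as follows. The law of three observations is known to within $\eta\approx x/\sqrt n$. An error in $f_i$ shows up in this law multiplied by the weight $\pi_i$, and by a factor $\epsilon\zeta$ for each of the two neighbouring observations. This gives the rate $\eta/(\delta\epsilon^2\zeta^2)$ for the emissions. The relation $\mu=\pi_0f_0+\pi_1f_1$ involves only the weighted errors, so it determines $\pi$ to within $\eta/(\epsilon^2\zeta^3)$, with no factor $\delta$. Finally, $\lambda$ is the ratio of the lag-two covariance to the lag-one covariance, and the latter has size at least $\delta\epsilon\zeta^2/4$. The errors in $\pi$ and $\lambda$ are the two terms in the rate for $(p,q)$.

\section{Comparison of parameters}
\label{sec:compare}

The first inequality bounds the distance between parameters by the distance between laws.

\begin{proposition}\label{prop:stab}
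Let $\theta,\theta'\in\Theta$ and $\eta=\norm{P^{(3)}_\theta-P^{(3)}_{\theta'}}_1$. After switching the labels of $\theta'$ if necessary, we have for $i=0,1$
\[
\pi_i\norm{f_i-f_i'}\le\frac{6\eta}{\epsilon^2\zeta^2},\qquad
\abs{\pi_i-\pi_i'}\le\frac{14\eta}{\epsilon^2\zeta^3},\qquad
\abs{\lambda-\lambda'}\le\frac{16\eta}{\delta\epsilon\zeta^2}.
\]
\end{proposition}

The second goes in the other direction, and is needed only for models that emit two letters. Pick two letters and call them $+1$ and $-1$. For $a,b\in(0,1)$ and $\lambda\in(0,1/8]$, define $\theta(a,b,\lambda)$ by
\[
p=\frac{(1-\lambda)b}{a+b},\qquad q=\frac{(1-\lambda)a}{a+b},\qquad
f_0(y)=\frac{1-by}2,\qquad f_1(y)=\frac{1+ay}2\qquad(y=\pm1).
\]
In this model $\pi_1=b/(a+b)$, $\norm{d}=(a+b)/\sqrt2$ and $\EE_\theta Y_t=0$.

\begin{proposition}\label{prop:kl}
Let $\theta=\theta(a,b,\lambda)$ and $\theta'=\theta(a',b',\lambda')$ satisfy $\lambda ab=\lambda'a'b'=:r$. Then
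\[
\KL(P^{(n)}_\theta,P^{(n)}_{\theta'})\le70\,nr^2\Delta^2,
\qquad\text{where}\quad
\Delta=\abs{\lambda-\lambda'}+\abs{\lambda(a-b)-\lambda'(a'-b')}.
\]
\end{proposition}

\section{Upper bounds}
\label{sec:upper}

For $n\ge3$, let $\hat P^{(3)}$ be the empirical distribution of the $n-2$ triples $(Y_t,Y_{t+1},Y_{t+2})$. The following standard bound is obtained in \cite{AGN23} from the results of Paulin \cite{Pau15}. We include the usual martingale proof.

\begin{lemma}\label{lem:conc}
There is $C_0=C_0(K,L)$ such that, whenever $\abs{\lambda}\le1-L$, $n\ge3$ and $x\ge1$,
\[
\PP_\theta\big(\norm{\hat P^{(3)}-P^{(3)}_\theta}_1>C_0x/\sqrt n\big)\le e^{-x^2}.
\]
\end{lemma}

As in \cite{AGN23}, we use a minimum distance estimator:
\begin{equation}\label{eq:est}
\hat\theta\in\argmin_{\theta'\in\Theta_L}\norm{P^{(3)}_{\theta'}-\hat P^{(3)}}_1 .
\end{equation}
A minimiser exists by compactness, and any choice is measurable because the sample space is finite.

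\section{Lower bounds}
\label{sec:lower}

We start from a binary model in which state $1$ is rare, increase $a$ and $\lambda$ slightly, and decrease $b$ so as to preserve $\lambda ab$.

\begin{lemma}\label{lem:pair}
Let $\delta\le1/6$, $\epsilon\le1/10$, $\zeta\le1/4$, $L\le1/3$ and $N\ge1$. Set $u=10^{-3}/\sqrt N$ and
\[
(a,b,\lambda)=(2\zeta,\,4\delta\zeta,\,\epsilon),\qquad
(a',b',\lambda')=\Big((1+u)a,\ \frac{b}{(1+u)(1+u\zeta)},\ (1+u\zeta)\lambda\Big).
\]
Then $\theta=\theta(a,b,\lambda)$ and $\theta'=\theta(a',b',\lambda')$ belong to $\Theta_L$, and
\[
\bar\ell_Q(\theta',\theta)\ge\frac{u(\delta\vee\epsilon\zeta)}2,\qquad
\bar\ell_f(\theta',\theta)\ge u\zeta,\qquad
\KL(P^{(n)}_\theta,P^{(n)}_{\theta'})\le\frac12 .
\]
\end{lemma}

\section{Conclusions and future directions}
\label{sec:conclusion}

In \cite[Section~VII]{AGN23} the upper bounds for $\pi_0-\pi_1$ and $\norm{d}$ are left open in a range of values $x^2>N$, because the inversion used there is local. Proposition~\ref{prop:stab} holds for all pairs in $\Theta$, so for the estimator \eqref{eq:est} it covers that range as well.

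We have not reproved the two-sided equivalence of distances or the general relative entropy bound of \cite[Propositions~1 and~2]{AGN23}. They are of independent interest, but the theorem does not need them.

The estimator \eqref{eq:est} uses the class $\Theta_L$, as the minimax formulation permits, and we have not studied its computation. It would also be interesting to know whether test functions built from longer blocks give sharp rates for more than two states.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:stab}}

Let $W_t\in\RR^K$ be the indicator vector of $Y_t$, and let
\[
h_i=\sum_jQ_{ij}f_j=\lambda f_i+(1-\lambda)\mu,\qquad\text{so that}\quad
\norm{h_1-h_0}=\abs{\lambda}\norm{d}\ge\epsilon\zeta .
\]
The chain is reversible, since $\pi_0p=\pi_1q$. Hence, given $X_2=i$, the vectors $W_1,W_2,W_3$ are independent with means $h_i,f_i,h_i$. We shall apply the inequality
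\begin{equation}\label{eq:test}
\norm{\EE_\theta F-\EE_{\theta'}F}\le\eta\max\norm{F}
\end{equation}
to three functions $F$ of $(Y_1,Y_2,Y_3)$.

\emph{Labels.} Label $\theta'$ so that the smallest of the four distances $\norm{h_i-h_j'}$ is $\norm{h_k-h_k'}$ for some $k$. By the triangle inequality, $\norm{h_1-h_0}\le2\norm{h_{1-k}-h_k'}$ and $\norm{h_1'-h_0'}\le2\norm{h_k-h_{1-k}'}$. Thus
\[
\norm{h_i-h_{1-i}'}\ge\epsilon\zeta/2\qquad(i=0,1).
\]

\emph{Emissions.} Fix $i$ and take
\[
F=(W_1-h_{1-i})\otimes(W_2-f_i')\otimes(W_3-h_{1-i}'),\qquad \norm{F}\le2^{3/2}<3 .
\]
Under $\theta'$, the second factor is centred given $X_2=i$ and the third is centred given $X_2=1-i$, so $\EE_{\theta'}F=0$. Under $\theta$, the first factor is centred given $X_2=1-i$, so
\[
\EE_\theta F=\pi_i\,(h_i-h_{1-i})\otimes(f_i-f_i')\otimes(h_i-h_{1-i}').
\]
Now \eqref{eq:test} gives $\pi_i\cdot\epsilon\zeta\cdot\norm{f_i-f_i'}\cdot\epsilon\zeta/2\le3\eta$, which is the first bound.

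\emph{Weights.} Taking $F=W_1$ gives $\norm{\mu-\mu'}\le\eta$. Since
\[
(\pi_1-\pi_1')\,d'=(\mu-\mu')-\sum_i\pi_i(f_i-f_i'),
\]
we get $\zeta\abs{\pi_1-\pi_1'}\le\eta+12\eta/(\epsilon\zeta)^2$. The second bound follows, as $(\epsilon\zeta)^2\le2$.

\emph{Eigenvalue.} Take
\[
F=(W_1-\mu)\otimes\big(W_3-\mu'-\lambda'(W_2-\mu')\big),\qquad\norm{F}\le4 .
\]
The two factors are independent given $X_2$. Under $\theta'$ the second is conditionally centred, so $\EE_{\theta'}F=0$. Under $\theta$ the conditional mean of the first is $\lambda(X_2-\pi_1)d$, and that of the second is $(\lambda-\lambda')X_2\,d$ plus a constant vector. Hence
\[
\EE_\theta F=\pi_0\pi_1\lambda(\lambda-\lambda')\,d\otimes d ,
\]
and \eqref{eq:test} gives $(\delta/4)\epsilon\zeta^2\abs{\lambda-\lambda'}\le4\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:kl}}

Let $Z_t=(a+b)(X_t-\pi_1)\in\{-b,a\}$ and $V_t=\EE_\theta[Z_t\mid Y_{1:t-1}]$, so that $V_1=0$. The probability that $Y_t=y$ is $(1+yZ_t)/2$ given $(X_t,Y_{1:t-1})$, and therefore $(1+yV_t)/2$ given $Y_{1:t-1}$. For $y=\pm1$, the relation $Z_t^2=(a-b)Z_t+ab$ yields
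\[
\lambda Z_t(1+yZ_t)=ry(1+yZ_t)+g(y)Z_t,
\]
where $g(y)=\lambda-r+\lambda(a-b)y=\lambda(1+ay)(1-by)$. By \eqref{eq:Q}, $\EE_\theta[Z_{t+1}\mid\FF_t]=\lambda Z_t$. So on $\{Y_t=y\}$ Bayes' formula gives
\[
V_{t+1}=\frac{\EE_\theta[\lambda Z_t(1+yZ_t)\mid Y_{1:t-1}]}{1+yV_t}
=ry+g(y)\frac{V_t}{1+yV_t}.
\]
The filter $V_t'$, computed under $\theta'$ from the same observations, obeys this recursion with $g'$ in place of $g$.

We have $r\le1/8$, $0\le g,g'\le1/4$ and $\abs{g-g'}\le\Delta$. The map $v\mapsto v/(1+yv)$ vanishes at $0$ and is $2$-Lipschitz on $[-1/4,1/4]$. By induction $\abs{V_t},\abs{V_t'}\le2r\le1/4$, and then
\[
\abs{V_{t+1}-V_{t+1}'}\le\tfrac12\abs{V_t-V_t'}+4r\Delta .
\]
Hence $\abs{V_t-V_t'}\le8r\Delta$ for all $t$.

By the chain rule, $\KL(P^{(n)}_\theta,P^{(n)}_{\theta'})$ is the sum over $t\le n$ of the expected relative entropies between the two conditional laws of $Y_t$ given $Y_{1:t-1}$. Relative entropy is at most the $\chi^2$ divergence \cite[Lemma~2.7]{Tsy09}, which for these two laws equals
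\[
\frac{(V_t-V_t')^2}{1-(V_t')^2}\le\frac{16}{15}(8r\Delta)^2\le70\,r^2\Delta^2 .
\]
Summing over $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Fix a triple of letters, let $I_t$ indicate that $(Y_t,Y_{t+1},Y_{t+2})$ equals it, and let $S=\sum_{t\le n-2}I_t$. By \eqref{eq:Q}, $\abs{\EE_\theta[I_t\mid\FF_k]-\EE_\theta I_t}\le\abs{\lambda}^{t-k}$ for $t>k$. So $\abs{\EE_\theta[I_t\mid\FF_k]-\EE_\theta[I_t\mid\FF_{k-1}]}$ is at most $2\abs{\lambda}^{t-k}$ for $t>k$. It is at most $1$ for $k-2\le t\le k$, and zero for smaller $t$. The martingale $(\EE_\theta[S\mid\FF_k])_{0\le k\le n}$ thus has increments bounded by $3+2(1-L)/L\le3/L$.

The Azuma--Hoeffding inequality \cite{Hoe63,Azu67} states that a martingale with increments bounded by $\beta$ ends, after $n$ steps, more than $\beta s\sqrt{2n}$ from its starting point with probability at most $2e^{-s^2}$. Take $s^2=x^2+\log(2K^3)$ and a union bound over the $K^3$ triples. With probability at least $1-e^{-x^2}$,
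\[
\norm{\hat P^{(3)}-P^{(3)}_\theta}_1\le\frac{3K^3s\sqrt{2n}}{L(n-2)},
\]
which is at most $C_0x/\sqrt n$ because $x\ge1$ and $n\ge3$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

\emph{Membership.} Since $b\le a/3$, we have $0\le b-b'\le2ub\le ua$, and so $a+b\le a'+b'\le(1+u)(a+b)$. Consequently $\norm{d'}\ge\norm{d}\ge\zeta$ and
\[
\frac{\pi_1}{(1+u)^3}\le\pi_1'\le\frac{\pi_1}{1+u},\qquad
\pi_1=\frac{2\delta}{1+2\delta}\in\Big[\frac{3\delta}2,\frac14\Big].
\]
As $\epsilon=\lambda\le\lambda'\le1/8$ and $u\le10^{-3}$, it follows that
\begin{equation}\label{eq:pq}
p'\ge\frac78\cdot\frac{3\delta}{2(1+u)^3}\ge\delta,\qquad
(1+u)p'\le p\le\frac14,\qquad q,q'\ge\frac78\cdot\frac34>\frac12 .
\end{equation}
Both parameters therefore lie in $\Theta_L$.

\emph{Separation.} With the given labels, $p-p'\ge u\delta$ by \eqref{eq:pq}, $2\ell_Q(\theta',\theta)\ge\lambda'-\lambda=u\epsilon\zeta$, and $\norm{f_1-f_1'}=\sqrt2u\zeta$. With the labels switched, the claimed bounds follow from $q'-p>1/4$ and $\norm{f_1-f_0'}=(a+b')/\sqrt2\ge\zeta$.

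\emph{Relative entropy.} Both models have $r=8\delta\epsilon\zeta^2$, and
\[
\Delta\le(\lambda'-\lambda)+(\lambda'a'-\lambda a)+(\lambda b-\lambda'b')\le(1+3+1)\,u\epsilon\zeta .
\]
Proposition~\ref{prop:kl} bounds the relative entropy by $70\cdot40^2u^2N=0.112$. \qed

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\le2$ and $C\ge4$, both right sides in \eqref{eq:upper} are at least $\sqrt2$, so any $\hat\theta\in\Theta_L$ will do. Otherwise take the estimator \eqref{eq:est}. By Lemma~\ref{lem:conc}, with probability at least $1-e^{-x^2}$,
\[
\eta:=\norm{P^{(3)}_{\hat\theta}-P^{(3)}_\theta}_1\le2\norm{\hat P^{(3)}-P^{(3)}_\theta}_1\le2C_0x/\sqrt n .
\]
Apply Proposition~\ref{prop:stab} with $\theta'=\hat\theta$. Since $(p,q)=(1-\lambda)(\pi_1,\pi_0)$ and $\pi_i\ge\delta/2$, the labelling it provides satisfies
\[
\ell_Q(\hat\theta,\theta)\le2\abs{\hat\pi_1-\pi_1}+\abs{\hat\lambda-\lambda}
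\le\frac{(28\delta+16\epsilon\zeta)\,\eta}{\delta\epsilon^2\zeta^3},\qquad
\ell_f(\hat\theta,\theta)\le\frac{12\zeta\eta}{\delta\epsilon^2\zeta^3}.
\]
This proves \eqref{eq:upper}.

For \eqref{eq:lower}, take $\theta,\theta'$ from Lemma~\ref{lem:pair}. By Pinsker's inequality \cite[Lemma~2.5]{Tsy09}, the total variation distance between the two laws of the data is at most $\sqrt{\KL/2}\le1/2$. Let $\bar\ell$ be either loss and $\rho$ the corresponding threshold in \eqref{eq:lower}. Since $c/\sqrt N=u/5$, we have $\bar\ell(\theta',\theta)>2\rho$. So the event $A=\{\bar\ell(\check\theta,\theta)\le\rho\}$ implies $\bar\ell(\check\theta,\theta')>\rho$, and
\[
\PP_\theta\big(\bar\ell(\check\theta,\theta)>\rho\big)+\PP_{\theta'}\big(\bar\ell(\check\theta,\theta')>\rho\big)
\ge1-\PP_\theta(A)+\PP_{\theta'}(A)\ge\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
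Differences of basis vectors span $\{v:\sum_kv(k)=0\}$, so one of them lies in the interior of $H$. Choose the letters $\pm1$ so that $f_0-f_1$ has this direction in the binary models. Then both hypotheses lie in $\Theta_L^H$, and the lower bounds follow from $\ell\ge\bar\ell$.

Now let $K=2$ and, as before, $n\ge3$. The only new task is to decide which of $p$ and $q$ is larger. Name the letters $\pm1$ so that $D:=2d(+1)=\sqrt2\norm{d}$ on $\Theta_L^H$. Put $\xi_t=Y_t-\EE_\theta Y_t$, $Z_t=D(X_t-\pi_1)$ and $\tau=\pi_0-\pi_1$. Conditioning on $X_2$ gives
\[
T:=\EE_\theta[\xi_1\xi_2\xi_3]=\lambda^2\,\EE_\theta Z_2^3=\lambda^2D^3\pi_0\pi_1\tau ,
\]
which has the sign of $q-p$. Write $\hat\EE$ for the average over the $n-2$ windows of length three, and let $\hat T=\hat\EE\prod_{j\le3}(Y_j-\hat\EE Y_j)$.

\emph{Reduction to a sign test.} Modify $\hat\theta$ by ordering $\hat f_0,\hat f_1$ according to $H$ and, separately, ordering $\hat p,\hat q$ so that $(\hat q-\hat p)\hat T\ge0$. Two pairs of reals are closest in the maximum norm when they are ordered alike. So the errors are no larger than in Theorem~\ref{thm:main}, except that $\abs{p-q}$ may be added to $\ell_Q$ when $\hat TT\le0$. Apply that theorem with $2x$, and note that $2e^{-4x^2}+e^{-3N/2}\le e^{-x^2}$. It then suffices to show, for a large constant $B=B(L)$, that
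\begin{equation}\label{eq:sign}
\abs{p-q}>\frac{Bx(\delta\vee\epsilon\zeta)}{\sqrt N}
\quad\Longrightarrow\quad
\PP_\theta(\hat TT\le0)\le e^{-4x^2}+e^{-3N/2}.
\end{equation}
Let $\eta=x/\sqrt n$, and let the constants in $O(\cdot)$ depend only on $L$. Since $\abs{p-q}\le2\abs{\tau}$, the hypothesis in \eqref{eq:sign} gives $B\eta\le2\abs{\tau}(\epsilon^2\zeta^3\wedge\delta\epsilon\zeta^2)$. Therefore
\begin{equation}\label{eq:small}
\pi_0\pi_1\eta\le\abs{T}/B,\qquad \abs{\lambda}D\eta\le4\abs{T}/B,\qquad \eta=O(\abs{\lambda}D/B).
\end{equation}
In particular $n\ge18$ if $B$ is large.

\emph{Expansion of $\hat T$.} Apply Lemma~\ref{lem:conc}, with $2x$, to the four-letter HMM whose observations are $(X_t,Y_t)$. We obtain an event $G$ of probability at least $1-e^{-4x^2}$ on which $\hat\EE F=\EE_\theta F+O(\eta\max\abs{F})$ for all functions $F$ of $(X_t,Y_t)_{t\le3}$. On $G$ we thus have $\hat\EE\xi_j=O(\eta)$, $\hat\EE[\xi_j\xi_k]=O(\abs{\lambda}D)$ for $j\ne k$, and $\hat\EE[\lambda\xi_1\xi_2Z_2]=T+O(\abs{\lambda}D\eta)$. Expanding $\hat T=\hat\EE\prod_j(\xi_j-\hat\EE\xi_j)$ and using \eqref{eq:small}, we find
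\[
\hat T=T+M+O(\abs{T}/B),\qquad M:=\hat\EE[\xi_1\xi_2(\xi_3-\lambda Z_2)]=O(\eta).
\]
With $m=\EE_\theta Y_1$ we also have $\EE_\theta[\xi_1^2\xi_2^2]\le\EE_\theta\xi_1^4=(1-m^2)(1+3m^2)\le4/3$. So for large $B$, on $G'=G\cap\{\hat TT\le0\}$,
\[
-\sgn(T)M\ge0.9\abs{T},\qquad \hat\EE[\xi_1^2\xi_2^2]\le3/2 .
\]

\emph{Probability of $G'$.} We may assume that $G'$ is non-empty. Then $\abs{T}=O(\eta)$, so $\pi_0\pi_1=O(1/B)$ by \eqref{eq:small}. For large $B$ this gives $\pi_0\pi_1\abs{\tau}\ge\delta(\pi_0\vee\pi_1)^2\abs{\tau}\ge0.9\,\delta$, whence
\[
0.9\abs{T}\ge0.81\cdot2^{3/2}\delta\epsilon^2\zeta^3\ge\tfrac94\sqrt{N/n}.
\]
Given $\FF_{t+1}$, the term $\xi_t\xi_{t+1}(\xi_{t+2}-\lambda Z_{t+1})$ of $(n-2)M$ is centred and lies in an interval of length $2\abs{\xi_t\xi_{t+1}}$. Hoeffding's lemma \cite{Hoe63} states that $\EE e^{sU}\le e^{s^2w^2/2}$ for a centred variable $U$ in an interval of length $2w$. Applying it to the terms in turn gives, for every real $s$,
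\[
\EE_\theta\exp\Big((n-2)\big(sM-\tfrac12s^2\,\hat\EE[\xi_1^2\xi_2^2]\big)\Big)\le1 .
\]
For $s=-\frac32\sgn(T)\sqrt{N/n}$, the exponent on $G'$ is at least $\frac{27}{16}\cdot\frac{n-2}{n}N\ge\frac32N$. Hence $\PP_\theta(G')\le e^{-3N/2}$, which proves \eqref{eq:sign}.
\end{proof}

\end{document}
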